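\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\setcitestyle{authoryear,round}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\carr}{carr}
\DeclareMathOperator{\inte}{int}

\begin{document}

\begin{center}
{\Large Nested Stability and the Fuzzy Core of Convex Economies with Discontinuous, Non-ordered Preferences}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Abstract}
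We prove that a finite economy has a nonempty fuzzy core if its consumption sets are convex and contain the endowments, its technology is convex and allows inaction, its preferences are convex and irreflexive, and it satisfies a condition that we call nested stability. Preferences may be discontinuous, incomplete, intransitive and dependent on the whole allocation. Nested stability lets the blocking coalition change near an allocation and, in a locally convex commodity space, lets the blocking plan move with the allocation. In return, the sets on which an agent is counted on to accept must form a chain. The theorem strictly extends that of Song, Liu and Cui (2026), even for two-agent exchange economies with quasi-concave utility functions, and it fails if one agent is allowed two chains. For utility functions of own consumption, we also characterize the non-emptiness of the TU-fuzzy core. When they are concave, this core is nonempty if and only if total utility attains a maximum on the feasible set.

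{\it Keywords:} Fuzzy core, discontinuous preferences, non-ordered preferences, nested stability, TU-fuzzy core, existence

\section{Introduction}

An allocation belongs to the fuzzy core of \citet{aubin1979} if no coalition can improve upon it, even when the members may take part at different rates. Under classical assumptions these allocations are exactly the competitive ones, so the fuzzy core expresses within a single finite economy the limit theorem of \citet{debreu1963}. Its definition involves neither prices nor a topology, and it remains meaningful when preferences are discontinuous.

For non-ordered preferences with continuity properties, the fuzzy core was studied by \citet{florenzano1990}. Direct fixed-point proofs of its non-emptiness were given by \citet{allouch2008} for continuous utility functions and by \citet{marakulin2022} for non-ordered preferences. \citet{liu2022} treated production economies with upper semi-continuous utility functions. Necessary and sufficient conditions connected with the Ky Fan inequality appear in \citet{liu2023} and, for the $\alpha$-core, in \citet{basile2020} and \citet{scalzo2022}. Our concern is how much discontinuity is admissible when the only convexity imposed on preferences is the usual one, agent by agent.

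The closest result is Theorem 3.1 of \citet{song2026}. It concerns exchange economies with a compact feasible set and quasi-concave utility functions of own consumption. Its hypothesis, local fuzzy-coalition stability, attaches to each allocation outside the fuzzy core a neighborhood and one fixed plan for each crisp coalition. Every non-core allocation in the neighborhood must be blocked by one of these plans. Thus the blocking coalition may switch from point to point, but the plans are fixed, and preferences are complete, transitive and free of externalities.

More is known for Nash equilibria. The deviating player may switch in \citet{reny1999} and \citet{mclennan2011}, and deviations may move with the strategy profile in \citet{barelli2013} and \citet{reny2016}. \citet{he2016} handle non-ordered preferences through their continuous inclusion property, and \citet{carmona2016} give a common generalization of the ordered and non-ordered results. \citet{uyanik2015} carried Reny's approach over to the $\alpha$-core of games with payoff functions.

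We prove a unifying theorem of this kind for the fuzzy core, where a deviation needs the consent of several agents and must satisfy a joint resource constraint. The main observation is that switching does not require preferences to be ordered. It is enough that, for each agent, the sets of allocations at which we rely on that agent's consent are \emph{nested}. These sets need not be open, closed or convex. The results are as follows.
\begin{enumerate}[label=(\roman*)]
\item Under the convexity assumptions (A1)--(A3) below, nested stability implies that the fuzzy core is nonempty (Theorem \ref{thm-main}). Compared with Theorem 3.1 of \citet{song2026}, this dispenses with completeness, transitivity and closed consumption sets, admits externalities and production, and relaxes compactness. In locally convex spaces it also lets bundles and participation rates vary with the allocation. The gain is strict within their own class of economies (Examples \ref{ex-1} and \ref{ex-2}).
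\item Nestedness cannot be relaxed to two chains for one agent, even when all preferences are transitive and there are no externalities (Example \ref{ex-3}).
\item For utility functions of own consumption, we give a necessary and sufficient condition for a nonempty TU-fuzzy core (Theorem \ref{thm-TU}). It strictly extends Theorem 3.2 of \citet{song2026} and identifies exactly what can replace concavity there.
\end{enumerate}

The proof is a direct fixed-point argument, in the line of \citet{allouch2008} and \citet{marakulin2022}. One step, choosing the most demanding of finitely many active security levels, is adapted from \citet{reny1999} and \citet{mclennan2011}.

Section \ref{sec-2} presents the model, a motivating example and two tools. Section \ref{sec-3} contains the existence theorems and the counterexamples. Section \ref{sec-4} concludes.

\section{Fuzzy core and blocking plans}\label{sec-2}

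\subsection{Fuzzy core of economies with general preferences}

Let $N=\{1,\dots,n\}$ be the set of agents and let $L$ be a real Hausdorff topological vector space. Write $\one=(1,\dots,1)\in\R^n$. For a finite set $J$, let $\Delta_J$ be the unit simplex of $\R^J$. A fuzzy coalition is a vector $\pi\in\Delta_N$, and its carrier is $\carr(\pi)=\{i:\pi_i>0\}$.

Agent $i$ has a consumption set $X_i\subseteq L$ and an endowment $w_i$. We put $X=\prod_iX_i$. Agents who take part at rates $\rho\in\R^n_+$ have the production set $Y(\rho)\subseteq L$. The feasible set is
\[
F=\Big\{x\in X:\sum_{i\in N}(x_i-w_i)\in Y(\one)\Big\}.
\]
Neighborhoods, interiors and closed subsets of $F$ refer to its relative topology. At $x\in F$, agent $i$ strictly prefers the bundles in a set $P_i(x)\subseteq X_i$. These data form an economy $\E$. We use three assumptions.
\begin{enumerate}[label=(A\arabic*)]
\item Each $X_i$ is convex and contains $w_i$.
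\item For all $\rho,\rho'\in\R^n_+$ and $\alpha,\alpha'\ge0$, we have $0\in Y(\rho)$ and $\alpha Y(\rho)+\alpha'Y(\rho')\subseteq Y(\alpha\rho+\alpha'\rho')$.
\item For all $i\in N$ and $x\in F$, we have $x_i\notin\co P_i(x)$.
\end{enumerate}
Pure exchange is the case $Y\equiv\{0\}$. Finitely many firms with convex production sets $Y_j\ni0$ and ownership shares $\sigma_{ij}$ give $Y(\rho)=\sum_j(\sum_i\rho_i\sigma_{ij})Y_j$. Both satisfy (A2).

We call $\E$ a \emph{utility economy} if $P_i(x)=\{z\in X_i:u_i(z)>u_i(x_i)\}$ for functions $u_i:X_i\to\R$. In that case (A3) holds whenever the $u_i$ are quasi-concave.

\begin{definition}
A \emph{plan} is a pair $g=(\pi,\xi)\in\Delta_N\times L^n$ such that
\[
\xi_i\in\pi_iX_i\ \text{ for all }i\in N,\qquad \sum_{i\in N}(\xi_i-\pi_iw_i)\in Y(\pi).
\]
It gives the bundle $\xi_i/\pi_i$ to each $i\in\carr(\pi)$. The set of plans is denoted by $G$. Agent $i$ \emph{accepts} $g$ at $x\in F$ if $\pi_i=0$ or $\xi_i/\pi_i\in P_i(x)$. The plan \emph{blocks} $x$ if every agent accepts it at $x$. The \emph{fuzzy core} $C_f(\E)$ is the set of feasible allocations that no plan blocks.
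\end{definition}

This is the usual fuzzy core, with each bundle multiplied by its participation rate. With externalities, an agent evaluates a proposed bundle at the status quo $x$, as in \citet{florenzano1990}. The \emph{autarky plan} of agent $i$ has $\pi_i=1$ and gives $i$ the bundle $w_i$.

The next economy is of the type studied by \citet{song2026}. Its fuzzy core is nonempty, but their theorem does not apply to it.

\begin{example}\label{ex-1}
Consider a two-agent exchange economy with $L=\R^2$, $w_1=w_2=0$, $X_1=T$ and $X_2=-T$, where $T=\{(s,t):0\le s\le t\le1\}$. Identify $(q,-q)\in F$ with $q\in T$. Let $u_1(q)=f_1(q)$ and $u_2(-q)=f_2(q)$, where
\[
f_1(s,t)=\begin{cases}t,&s=0,\\2+s,&0<s\le\frac12,\\3,&s>\frac12,\end{cases}
\qquad
f_2(s,t)=\begin{cases}t-2,&s=0\text{ and }t<1,\\-s/t,&\text{otherwise}.\end{cases}
\]
Each nonempty upper level set is the intersection of $T$ with a set of one of the forms
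\[
\{s>0\}\cup\{s=0,\ t\ge c\},\quad \{s\ge c\},\quad \{s>c\},\quad \{0<s\le ct\}\cup\{(0,1)\}.
\]
Hence both functions are quasi-concave.

Both functions are minimal at $0$, so no agent blocks alone. A plan with carrier $\{1,2\}$ gives bundles $q'$ and $-q''$, where $q''$ is a positive multiple of $q'$. Define a continuous map $h:T\to T$ by $h(s,t)=(2s/(1+t),1)$. If $s>0$ and $t<1$, then $s<2s/(1+t)<s/t$. Together with $h(0,t)=(0,1)$, this gives
\begin{equation}\label{eq-h}
f_2(h(s,t))>f_2(s,t)\ \text{ if }t<1,\qquad
f_1(h(s,t))>f_1(s,t)\ \text{ if }t<1,\ s\le\tfrac12 .
\end{equation}
So every point with $t<1$ and $s\le\frac12$ is blocked.

No other point is blocked. Agent 1 is satiated when $s>\frac12$, and agent 2 is satiated at $(0,1)$. At $(s,1)$ with $0<s\le\frac12$, agent 1 accepts $q'=(s',t')$ only if $s'>s$, and then $f_2(q'')=-s'/t'<-s$. Therefore
\[
C_f(\E)=\{(s,t)\in T: s>\tfrac12\text{ or }t=1\}.
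\]

This set is not closed. Moreover, no finite set of plans blocks all the non-core points near the non-core point $(0,\frac12)$. Indeed, a plan that blocks some $(s,\frac12)$ with $s>0$ has $s'>0$, so it gives agent 2 a negative utility, whereas $f_2(s,\frac12)=-2s\to0$ as $s\downarrow0$. In particular, local fuzzy-coalition stability fails.
\end{example}

\subsection{From plans to feasible allocations}

Any plan can be scaled up until some member takes part fully, with each agent keeping the unused share of the endowment. For $(\pi,\xi)\in G$, put $m(\pi)=\max_j\pi_j$ and
\[
r_i(\pi,\xi)=w_i+\frac{\xi_i-\pi_iw_i}{m(\pi)},\qquad i\in N .
\]

\begin{lemma}\label{lem-r}
Under (A1) and (A2), the set $G$ is convex and $r$ is a continuous map from $G$ to $F$. If $\pi_i=m(\pi)$, then $\pi_i\ge1/n$ and $\xi_i=\pi_i\,r_i(\pi,\xi)$.
\end{lemma}

\begin{proof}
Convexity of $G$ follows from (A2) and from $\alpha X_i+\alpha'X_i=(\alpha+\alpha')X_i$ for $\alpha,\alpha'\ge0$. Since $m=m(\pi)\ge1/n$, the map $r$ is continuous. Write $\xi_i=\pi_iz_i$ with $z_i\in X_i$. Then
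\[
r_i(\pi,\xi)=\frac{\pi_i}{m}z_i+\Big(1-\frac{\pi_i}{m}\Big)w_i\in X_i,
\]
which also proves the last assertion. Finally, by (A2),
\[
\sum_{i\in N}(r_i(\pi,\xi)-w_i)\in\tfrac1mY(\pi)\subseteq\tfrac1mY(\pi)+Y(\one-\pi/m)\subseteq Y(\one).\qedhere
\]
\end{proof}

We also use the fixed point theorem of \citet{himmelberg1972}.

\begin{lemma}\label{lem-H}
Let $H$ be a nonempty convex subset of a Hausdorff locally convex space. Let $\Psi:H\rightrightarrows H$ be upper semi-continuous with nonempty closed convex values. If $\Psi(H)$ lies in a compact subset of $H$, then $g\in\Psi(g)$ for some $g\in H$.
\end{lemma}

\section{Non-emptiness of fuzzy and TU-fuzzy cores without continuity}\label{sec-3}

\subsection{The fuzzy core under nested stability}

A \emph{chain system} is a list $\mathcal C=(\mathcal C_i)_{i\in N}$ in which each $\mathcal C_i$ is a family of subsets of $F$ that contains $F$ and is totally ordered by inclusion. Nothing else is required of these sets.

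\begin{definition}\label{def-threat}
A \emph{threat} for $\mathcal C$ is a triple $(D,d,(A_i)_{i\in N})$ with the following properties.
\begin{enumerate}[label=(T\arabic*)]
\item The set $D\subseteq F$ is closed. The correspondence $d:D\rightrightarrows G$ is upper semi-continuous with nonempty compact convex values, and $d(D)$ lies in a compact subset of $G$. If $L$ is not locally convex, $d$ must be \emph{constant}, that is, identically equal to a single plan.
\item For each $i$, we have $A_i\in\mathcal C_i$, and at every $y\in D\cap A_i$ agent $i$ accepts all the plans in $d(y)$.
\end{enumerate}
The threat \emph{covers} the allocations in $\inte D\cap\bigcap_{i\in N}A_i$.
\end{definition}

Thus $A_i$ is the set on which the threat relies on the consent of agent $i$. Every covered allocation is blocked.

\begin{definition}\label{def-stable}
The economy satisfies \emph{nested stability} if there are a chain system $\mathcal C$ and a compact set $M\subseteq F$ such that:
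\begin{enumerate}[label=(S\arabic*)]
\item every $x\in M\setminus C_f(\E)$ has an open neighborhood $O$ in $F$ such that $O\setminus C_f(\E)$ is covered by finitely many threats for $\mathcal C$;
\item $F\setminus(M\cup C_f(\E))$ is covered by finitely many threats for $\mathcal C$.
\end{enumerate}
\end{definition}

If $F$ is compact, one can take $M=F$, and only the local condition (S1) remains.

\begin{example}\label{ex-2}
The economy of Example \ref{ex-1} satisfies nested stability. Take $M=F$, $A_1=\{s\le\frac12\}$, $A_2=F$ and $\mathcal C_i=\{A_i,F\}$. Given a non-core point $(s_0,t_0)$, choose $\beta\in(t_0,1)$ and let $D=\{t\le\beta\}$. Let $d(q)$ be the plan with rates $(\frac12,\frac12)$ and bundles $h(q)$ and $-h(q)$. By \eqref{eq-h}, this is a threat. It covers every non-core point of the neighborhood $\{t<\beta\}$.
\end{example}

The next proposition gives three general sources of nested stability. In a utility economy, $x$ is called individually rational if $u_i(x_i)\ge u_i(w_i)$ for all $i$.

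\begin{proposition}\label{prop-1}
Under (A1) and (A2), nested stability holds in each of the following cases.
\begin{enumerate}[label=(\alph*)]
\item \emph{Finite local lists.} $\E$ is a utility economy whose individually rational feasible allocations lie in a compact set $M\subseteq F$. Each $x\in M\setminus C_f(\E)$ has a neighborhood $O$ and a finite set of plans such that every $y\in O\setminus C_f(\E)$ is blocked by one of them.
\item \emph{Continuous inclusion.} $F$ is compact. Each $x\in F\setminus C_f(\E)$ has a neighborhood $O$ and an upper semi-continuous $d:O\rightrightarrows G$ with nonempty compact convex values, constant if $L$ is not locally convex, such that every plan in $d(y)$ blocks $y$ for all $y\in O$.
\item \emph{Coalitional better-reply security.} $F$ is compact and $P_i(x)=\{z\in X_i:u_i(z,x_{-i})>u_i(x)\}$ for functions $u_i:X\to\R$. Let $\Gamma$ be the closure of $\{(x,u(x)):x\in F\}$ in $F\times[-\infty,\infty]^n$. For each $(x,a)\in\Gamma$ with $x\notin C_f(\E)$, there are a plan $(\pi,\xi)$, a neighborhood $O$ of $x$ and real numbers $c_i$ such that
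\[
u_i(\xi_i/\pi_i,y_{-i})\ge c_i>a_i\qquad\text{for all }y\in O,\ i\in\carr(\pi).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $\mathcal C_i$ consist of the sets $\{y\in F:u_i(y_i)<c\}$ with $c\in\R\cup\{\infty\}$. A plan $(\pi,\xi)$ defines a constant threat with $D=F$, with $A_i=\{y:u_i(y_i)<u_i(\xi_i/\pi_i)\}$ for $i\in\carr(\pi)$, and with $A_i=F$ otherwise. This threat covers exactly the allocations that the plan blocks. Hence (S1) holds, and the $n$ autarky plans give (S2).

(b) Take $\mathcal C_i=\{F\}$ and $M=F$. Restrict $d$ to a closed neighborhood $D\subseteq O$ of $x$. As $D$ is compact, so is $d(D)$. We obtain a threat that covers $\inte D$.

(c) Take $M=F$, and let $\mathcal C_i$ consist of the sets $\{y\in F:u_i(y)<c\}$ with $c\in\R\cup\{\infty\}$. Fix $x\notin C_f(\E)$. Each $a$ with $(x,a)\in\Gamma$ yields a constant threat, in which $D\subseteq O$ is a closed neighborhood of $x$, $A_i=\{y:u_i(y)<c_i\}$ for $i\in\carr(\pi)$, and $A_i=F$ otherwise. The open set
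\[
W_a=\inte D\times\{a':a'_i<c_i\text{ for all }i\in\carr(\pi)\}
\]
contains $(x,a)$, and the threat covers $y$ whenever $(y,u(y))\in W_a$. Finitely many of the sets $W_a$ cover the compact fiber of $\Gamma$ over $x$. The part of $\Gamma$ outside their union is compact, so its projection to $F$ is closed, and this projection misses $x$. Its complement is the neighborhood required in (S1).
\end{proof}

Case (b) holds, with constant $d$, if $F$ is compact and all the lower sections $\{x\in F:z\in P_i(x)\}$ are open. Example \ref{ex-1} falls under none of the three cases. We saw that (a) fails, and (b) would make the fuzzy core closed. Case (c) fails at the point $(0,\frac12)$ with the limit payoff $(2,0)$.

The set covered by a threat need not be open, so a partition of unity cannot be applied to such sets. We shall enlarge them to open sets by means of the following lemma.

Let $(D^k,d^k,(A^k_i)_{i})$, $k\in K$, be finitely many threats for one chain system. Choose nonempty compact sets $Q^k\subseteq G$ containing $d^k(D^k)$, taking a singleton when $d^k$ is constant. For $i\in N$ and $\emptyset\ne J\subseteq K$, let $B(i,J)$ be the set of $y\in F$ for which there are $\lambda\in\Delta_J$ and $g^j=(\pi^j,\xi^j)\in Q^j$, $j\in J$, such that
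\begin{gather}
y\in D^j\ \text{ and }\ g^j\in d^j(y)\qquad\text{whenever }\lambda_j>0,\label{eq-B1}\\
\sum_{j\in J}\lambda_j\pi^j_i\ge\frac1n,\qquad
\sum_{j\in J}\lambda_j\xi^j_i=\Big(\sum_{j\in J}\lambda_j\pi^j_i\Big)y_i.\label{eq-B2}
\end{gather}

\begin{lemma}\label{lem-B}
Under (A1)--(A3), the set $B(i,J)$ is closed and disjoint from $\bigcap_{j\in J}A^j_i$.
\end{lemma}

\begin{proof}
Let $y^\alpha\to y\in F$ be a net in $B(i,J)$ with witnesses $\lambda^\alpha$ and $g^{j,\alpha}$. By compactness we may pass to a subnet along which $\lambda^\alpha\to\lambda\in\Delta_J$ and $g^{j,\alpha}\to g^j\in Q^j$ for all $j$. Condition \eqref{eq-B2} passes to the limit. If $\lambda_j>0$, then eventually $\lambda^\alpha_j>0$, so that $y^\alpha\in D^j$ and $g^{j,\alpha}\in d^j(y^\alpha)$. The set $D^j$ is closed, and $d^j$ has a closed graph because it is upper semi-continuous with compact values in a Hausdorff space. Hence \eqref{eq-B1} holds in the limit, and $y\in B(i,J)$.

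Now suppose that $y\in B(i,J)$ lies in $A^j_i$ for all $j\in J$. Let $J'=\{j\in J:\lambda_j\pi^j_i>0\}$, which is nonempty by \eqref{eq-B2}. By \eqref{eq-B1} and (T2), $\xi^j_i/\pi^j_i\in P_i(y)$ for $j\in J'$. For $j\in J\setminus J'$ we have $\lambda_j\xi^j_i=0$. Therefore
\[
y_i=\sum_{j\in J'}\frac{\lambda_j\pi^j_i}{\sum_{l\in J'}\lambda_l\pi^l_i}\cdot\frac{\xi^j_i}{\pi^j_i}\in\co P_i(y),
\]
contrary to (A3).
\end{proof}

The next lemma is the central step. It needs no compactness of $F$.

\begin{lemma}\label{lem-cover}
Under (A1)--(A3), no finite family of threats for one chain system covers $F$.
\end{lemma}

\begin{proof}
Suppose that the threats indexed by $K$ cover $F$. Since $w\in F$, the set $K$ is nonempty.

\emph{Step 1: an open cover.} For $i\in N$ and $k\in K$, put
\[
J(i,k)=\{j\in K:A^j_i\supseteq A^k_i\},\qquad
U^k=\inte D^k\setminus\bigcup_{i\in N}B(i,J(i,k)).
\]
By Lemma \ref{lem-B}, the set $B(i,J(i,k))$ is closed and disjoint from $A^k_i$. Hence $U^k$ is open and contains every allocation covered by threat $k$. It follows that $F=\bigcup_kU^k$.

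\emph{Step 2: a fixed point.} Let
\[
H=\co\bigcup_{k\in K}Q^k,\qquad
Q=\Big\{\sum_{k\in K}\lambda_kg^k:\lambda\in\Delta_K,\ g^k\in Q^k\Big\}.
\]
Then $Q$ is compact, and $Q\subseteq H\subseteq G$ by Lemma \ref{lem-r}. As the convex hull of a compact set, $H$ is $\sigma$-compact. It is thus a regular Lindel\"of space, and so it is normal. The finite open cover of $H$ by the sets $H\cap r^{-1}(U^k)$ therefore admits continuous functions $\theta_k:H\to[0,1]$ with $\sum_k\theta_k=1$ and
\begin{equation}\label{eq-theta}
\theta_k(g)>0\ \Longrightarrow\ r(g)\in U^k .
\end{equation}
Define
\[
\Psi(g)=\sum_{k:\,\theta_k(g)>0}\theta_k(g)\,d^k(r(g)),\qquad g\in H .
\]
Its values are nonempty compact convex subsets of $Q$.

The graph of $\Psi$ is closed. Indeed, let $g^\alpha\to g$ and $p^\alpha\to p$ in $H$ with $p^\alpha\in\Psi(g^\alpha)$. Write $p^\alpha=\sum_{k\in K}\theta_k(g^\alpha)p^{k,\alpha}$, where $p^{k,\alpha}\in Q^k$ for all $k$, and $p^{k,\alpha}\in d^k(r(g^\alpha))$ when $\theta_k(g^\alpha)>0$. Along a subnet, $p^{k,\alpha}\to p^k$ for each $k$, so $p=\sum_k\theta_k(g)p^k$. If $\theta_k(g)>0$, then eventually $\theta_k(g^\alpha)>0$, and the closed graph of $d^k$ gives $p^k\in d^k(r(g))$. Thus $p\in\Psi(g)$.

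Having a closed graph and values in the compact set $Q$, the correspondence $\Psi$ is upper semi-continuous. If $L$ is not locally convex, all the threats are constant, and $H$ lies in a finite-dimensional subspace of $\R^n\times L^n$, which is locally convex. In either case Lemma \ref{lem-H} gives a plan $g=(\pi,\xi)$ with $g\in\Psi(g)$.

\emph{Step 3: the contradiction.} Let $y=r(g)$ and $K_+=\{j:\theta_j(g)>0\}$. Then $g=\sum_{j\in K_+}\theta_j(g)g^j$, where $y\in D^j$ and $g^j\in d^j(y)$ for all $j\in K_+$. Choose $i$ with $\pi_i=m(\pi)$. By Lemma \ref{lem-r}, $\pi_i\ge1/n$ and $\xi_i=\pi_iy_i$.

Since $\mathcal C_i$ is a chain, there is $k\in K_+$ with $A^k_i\subseteq A^j_i$ for all $j\in K_+$. This says that $K_+\subseteq J(i,k)$. Take $\lambda_j=\theta_j(g)$ for $j\in J(i,k)$, and take any $g^j\in Q^j$ when $\lambda_j=0$. Then \eqref{eq-B1} and \eqref{eq-B2} hold, so $y\in B(i,J(i,k))$. But $y\in U^k$ by \eqref{eq-theta}, a contradiction.
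\end{proof}

\begin{theorem}\label{thm-main}
Let $\E$ satisfy (A1)--(A3) and nested stability. Then $C_f(\E)\neq\emptyset$.
\end{theorem}

\begin{proof}
Suppose that $C_f(\E)=\emptyset$. By (S1), each point of $M$ has an open neighborhood covered by finitely many threats for $\mathcal C$. Finitely many of these neighborhoods cover $M$. Adding the threats in (S2), we obtain finitely many threats for $\mathcal C$ that cover $F$. This contradicts Lemma \ref{lem-cover}.
\end{proof}

\begin{corollary}\label{cor-1}
Under (A1)--(A3), the fuzzy core is nonempty in each of the cases (a), (b) and (c) of Proposition \ref{prop-1}.
\end{corollary}

\begin{remark}
Theorem 3.1 of \citet{song2026} is case (a) with $Y\equiv\{0\}$, $M=F$ and one plan for each crisp coalition. In case (c), Assumption (A3) holds if each $u_i$ is quasi-concave in $x_i$. If moreover $Y\equiv L$, then $F=X$ and the fuzzy core is the set of Nash equilibria, so we recover the pure-strategy existence theorem of \citet{reny1999}.
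\end{remark}

Lemma \ref{lem-cover} also gives results in which the topology of $L$ plays no role. In a utility economy, say that a plan $(\pi,\xi)$ \emph{improves upon} $a\in[-\infty,\infty]^n$ if $u_i(\xi_i/\pi_i)>a_i$ for all $i\in\carr(\pi)$. Let $\mathcal U=\{(u_i(x_i))_i:x\in F\}$, and let $\overline{\mathcal U}$ be its closure in $[-\infty,\infty]^n$.

\begin{corollary}\label{cor-2}
Let $\E$ be a utility economy satisfying (A1) and (A2), with quasi-concave utility functions. Then there is $a\in\overline{\mathcal U}$ upon which no plan improves. Hence $C_f(\E)\ne\emptyset$ if every point of $\overline{\mathcal U}$ lies weakly below a point of $\mathcal U$. This is so whenever the range of each $u_i$ contains no strictly increasing infinite sequence, for instance when it is finite.
\end{corollary}

\begin{proof}
The vectors upon which a given plan improves form an open set. If these sets covered the compact set $\overline{\mathcal U}$, finitely many plans would block all of $F$. The associated constant threats, constructed in the proof of Proposition \ref{prop-1}(a), would contradict Lemma \ref{lem-cover}. This gives $a$. Any $x\in F$ with $u_i(x_i)\ge a_i$ for all $i$ is then in the fuzzy core.

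For the last assertion, take a sequence in $\mathcal U$ converging to a given point of $\overline{\mathcal U}$. It has a subsequence that is nonincreasing in every coordinate, and the first term of that subsequence lies weakly above the limit.
\end{proof}

Corollary \ref{cor-2} uses only constant threats and utility functions, for which the combinatorial lemma of \citet{scarf1967} could also be used. A related result for Edgeworth equilibria, where the rates are rational, was obtained by \citet{allouch2004} under compactness of the individually rational utility set.

One might hope to extend the theorem of \citet{song2026} to non-ordered preferences without any nestedness. The next example rules this out.

\begin{example}\label{ex-3}
Consider a three-agent exchange economy in $\R^2$ with zero endowments. Let $e_1,e_2$ be the unit vectors and let
\[
X_1=\co\{0,e_1,e_2\},\quad X_2=\{-se_1:0\le s\le\tfrac34\},\quad X_3=\{-te_2:0\le t\le\tfrac34\}.
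\]
A feasible allocation is determined by the bundle $(s,t)\in X_1$ of agent 1, subject to $s,t\le\frac34$. So $F$ is compact. Agents 2 and 3 have the linear utilities $s$ and $t$. Let $E$ be the segment $[e_1,e_2]$, and define on $X_1$
\[
P_1(s,t)=\begin{cases}
E,&s+t<1,\\
\{e_1\},&s+t=1,\ \frac12\le t<1,\\
\{e_2\},&s+t=1,\ 0<t<\frac12,\\
\emptyset,&(s,t)\in\{e_1,e_2\}.
\end{cases}
\]
This preference is irreflexive, transitive and convex-valued, so (A1)--(A3) hold.

Let $g$ be the plan with rates $(\frac37,\frac47,0)$ and bundles $e_1$ and $-\frac34e_1$. Let $g'$ be the plan with rates $(\frac37,0,\frac47)$ and bundles $e_2$ and $-\frac34e_2$. Take any feasible $(s,t)$.
\begin{itemize}
\item If $s+t<1$, agent 1 accepts both plans, and $s<\frac34$ or $t<\frac34$. So $g$ or $g'$ blocks.
\item If $s+t=1$ and $t\ge\frac12$, then $t\le\frac34$ and $s\le\frac12$. So $g$ blocks.
\item If $s+t=1$ and $t<\frac12$, then $t\ge\frac14$. So $g'$ blocks.
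\end{itemize}
Thus $C_f(\E)=\emptyset$. The two plans have different carriers, so local fuzzy-coalition stability, read in terms of preferences, holds with the neighborhood $F$. The only requirement of Definitions \ref{def-threat} and \ref{def-stable} that these plans violate is that the two acceptance sets of agent 1 be nested. Hence Theorem \ref{thm-main} becomes false if a single $\mathcal C_i$ may be a union of two chains.
\end{example}

\subsection{An exact criterion for the TU-fuzzy core}

Let $\E$ be a utility economy. The \emph{worth} of a plan $g=(\pi,\xi)$ is
\[
v(g)=\sum_{i\in\carr(\pi)}\pi_iu_i(\xi_i/\pi_i).
\]
Call $a\in\R^n$ \emph{TU-blocked} if $v(g)>\pi\cdot a$ for some plan $g=(\pi,\xi)$, and write $\Sigma(x)=\sum_iu_i(x_i)$. The following notion is due to \citet{song2026} in the case of pure exchange.

\begin{definition}
The \emph{TU-fuzzy core} $C^T_f(\E)$ is the set of pairs $(x,a)\in F\times\R^n$ such that $\one\cdot a=\Sigma(x)$ and $a$ is not TU-blocked.
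\end{definition}

For $\rho\in\R^n_+$, put
\[
\Phi(\rho)=\sup\Big\{\sum_k\lambda_kv(g^k):\ g^k=(\pi^k,\xi^k)\in G,\ \lambda_k\ge0,\ \sum_k\lambda_k\pi^k=\rho\Big\},
\]
where the sums are finite. The next lemma applies to $\Phi$ the supergradient description of the core of a concave fuzzy game in \citet{aubin1981}.

\begin{lemma}\label{lem-TU}
Assume (A1) and (A2). Then $\Phi(\one)\ge\sup_F\Sigma$, with equality if all the $u_i$ are concave. If $\Phi(\one)<\infty$, there is a vector $a$ with $\one\cdot a=\Phi(\one)$ that is not TU-blocked.
\end{lemma}

\begin{proof}
For $x\in F$, the plan $(\one/n,x/n)$ with weight $n$ shows that $\Phi(\one)\ge\Sigma(x)$. Conversely, let $\sum_k\lambda_k\pi^k=\one$ and put $x=\sum_k\lambda_k\xi^k$. Each $x_i$ is a convex combination of the bundles $\xi^k_i/\pi^k_i$, with weights $\lambda_k\pi^k_i$. By (A1) and (A2), $x\in F$. If the $u_i$ are concave, then $\Sigma(x)\ge\sum_k\lambda_kv(g^k)$.

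The function $\Phi$ is positively homogeneous and superadditive. The autarky plans give $\Phi(\rho)\ge\sum_i\rho_iu_i(w_i)>-\infty$. Suppose that $\Phi(\one)<\infty$. For $\rho\le c\one$ we have $\Phi(\rho)+\Phi(c\one-\rho)\le c\,\Phi(\one)$, so $\Phi$ is finite and concave on $\R^n_+$. It therefore has a supergradient $a$ at the interior point $\one$:
\[
\Phi(\rho)\le\Phi(\one)+(\rho-\one)\cdot a\qquad\text{for all }\rho\in\R^n_+ .
\]
Taking $\rho=0$ and $\rho=2\cdot\one$ gives $\one\cdot a=\Phi(\one)$. Hence $v(g)\le\Phi(\pi)\le\pi\cdot a$ for every plan $g=(\pi,\xi)$.
\end{proof}

\begin{theorem}\label{thm-TU}
Let $\E$ be a utility economy satisfying (A1) and (A2). Then $C^T_f(\E)\ne\emptyset$ if and only if $\Sigma(x)=\Phi(\one)$ for some $x\in F$. If all the $u_i$ are concave, then $C^T_f(\E)\neq\emptyset$ if and only if $\Sigma$ attains a maximum on $F$.
\end{theorem}

\begin{proof}
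Let $(x,a)\in C^T_f(\E)$. Whenever $\sum_k\lambda_k\pi^k=\one$, we have
\[
\sum_k\lambda_kv(g^k)\le\sum_k\lambda_k\pi^k\cdot a=\Sigma(x).
\]
Thus $\Phi(\one)\le\Sigma(x)$, and equality holds by Lemma \ref{lem-TU}. Conversely, if $\Sigma(x)=\Phi(\one)$, the vector $a$ of Lemma \ref{lem-TU} satisfies $(x,a)\in C^T_f(\E)$. In the concave case $\Phi(\one)=\sup_F\Sigma$, which gives the second assertion.
\end{proof}

\begin{remark}\label{rem-TU}
Theorem 3.2 of \citet{song2026} follows. There $F$ is compact and the $u_i$ are concave and bounded. Their stability condition implies that $a$ is TU-blocked for every pair $(x,a)\notin C^T_f(\E)$ in the closure of
\[
\mathcal X=\{(x,a)\in F\times\R^n:\one\cdot a=\Sigma(x),\ a_i\ge\inf u_i\text{ for all }i\}.
\]
Suppose that $\Sigma$ has no maximum on $F$, so that $C^T_f(\E)=\emptyset$, and take $a$ from Lemma \ref{lem-TU}. Then $a_i\ge u_i(w_i)$ for all $i$. The inequality is strict for some $j$, because $\one\cdot a>\Sigma(w)$. Choose $x^l\in F$ with $\delta_l=\one\cdot a-\Sigma(x^l)\to0$, and obtain $a^l$ from $a$ by subtracting $\delta_l$ from $a_j$. For large $l$ we have $(x^l,a^l)\in\mathcal X$. If $x$ is a cluster point of $(x^l)$, then $(x,a)$ lies in the closure of $\mathcal X$, although $a$ is not TU-blocked. So their condition forces $\Sigma$ to attain a maximum.

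The converse fails. Take pure exchange with $X_1=[0,1]$, $X_2=[-1,0]$, $w=0$ and $u_2\equiv0$. Let $u_1=0$ on $[0,1)$ and $u_1(1)=-1$. Both functions are concave, and $w$ maximizes $\Sigma$. The pair $((1,-1),(0,0))$ lies in the closure of $\mathcal X$ and outside $C^T_f(\E)$, yet $(0,0)$ is not TU-blocked.
\end{remark}

Corollaries 3.2 and 3.3 of \citet{song2026} state that their stability conditions suffice for two agents without any quasi-concavity or concavity. The following example shows that both statements are incorrect, and that (A3) cannot be omitted from Theorem \ref{thm-main} when $n=2$.

\begin{example}\label{ex-4}
Consider pure exchange with $X_1=X_2=[-3,3]$, $w_1=w_2=0$ and
\[
u_1(t)=\max\{-|t|,\,1-4|t-1|\},\qquad u_2(-t)=\max\{-|t|,\,1-4|t-2|\}.
\]
Both autarky plans give utility $0$. The plan $g$ with rates $(\frac23,\frac13)$ and bundles $1$ and $-2$ gives each agent utility $1$.

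We have $u_1(t)\ge0$ only on $\{0\}\cup[\frac34,\frac54]$, and $u_2(-t)\ge0$ only on $\{0\}\cup[\frac74,\frac94]$. So an autarky plan blocks $(t,-t)$ when $t\ne0$, and $g$ blocks it when $t=0$. Hence $C_f(\E)=\emptyset$.

By the triangle inequality, each of the four sums of a term from the first maximum and a term from the second is at most $0$. So $\Sigma\le0$ on $F$. A vector $a$ with $a_1+a_2\le0$ is TU-blocked by an autarky plan if $a\ne0$, and by $g$ if $a=0$. Hence $C^T_f(\E)=\emptyset$.

The same three plans, one for each crisp coalition, do all the blocking. Thus both stability conditions of \citet{song2026} hold.
\end{example}

The difficulty lies in the last step of their existence proofs. That step places the payoff of a blocking plan with carrier $S$ in the payoff set $V(S)$ of an auxiliary game, which is not guaranteed when $S=N$ and the rates are unequal. Their two main theorems are nevertheless true, by Corollary \ref{cor-1} and Remark \ref{rem-TU}.

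\section{Concluding remarks}\label{sec-4}

In an economy satisfying (A1)--(A3), the blocking coalition may switch discontinuously as long as each agent's acceptance sets are nested. Utility functions supply such chains through their lower level sets, while preferences with open lower sections need only the trivial chain. Theorem \ref{thm-main} covers both situations, as well as economies such as Example \ref{ex-1}, where no finite list of fixed plans suffices and the fuzzy core is not closed. Examples \ref{ex-3} and \ref{ex-4} show that neither nestedness nor convexity of preferences can be dropped.

With transferable utility, Theorem \ref{thm-TU} gives an exact criterion. Without it, we claim only that nested stability is sufficient. We have also left open whether non-constant threats can be admitted in commodity spaces that are not locally convex.

\end{document}
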